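# Hyper-parameter Estimators That Outperform the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess mean squared error (XMSE) of a kernel-based regularized estimator contains a term due to the estimation of the hyper-parameters. This term is known to be nonnegative for the empirical Bayes (EB) criterion and to be negative in one example for Stein's unbiased risk estimation (SURE). We ask which criteria can make it negative, and whether a tuned estimator can outperform the oracle that uses the best fixed hyper-parameter for the true system. For model orders at least three, we prove a dichotomy for all smooth criteria satisfying a symmetry condition and a parsimony condition. Either the criterion is of scaled EB type and never outperforms the oracle, or it does so by arbitrarily large amounts on suitable kernel families. For SURE with a tuned scale, we determine exactly how large its gain over maximum likelihood can be relative to the oracle's gain. The answer depends only on the condition number of the input covariance and increases from $1$ to $(47+13\sqrt{13})/2\approx46.9$. If a correlation is tuned as well, the ratio is unbounded even for white inputs, and the minimized SURE can overestimate the prediction error.

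**Index Terms.** Empirical Bayes estimators, excess mean squared error, hyper-parameter estimator, oracle, excess optimism.

## I. Introduction

Kernel-based regularization estimates an impulse response by its posterior mean under a Gaussian prior whose covariance is tuned from data [4]. Tuning is usually done by the EB, SURE or generalized cross-validation (GCV) criterion. The limits and the robustness of these criteria are studied in [5], [6]. The standard benchmark is the oracle, which knows the true system and uses the fixed hyper-parameter with the smallest mean squared error (MSE). Oracle inequalities, e.g., [7], bound how far a tuned estimator can fall behind it.

Ju, Wahlberg and Hjalmarsson [1] introduced the XMSE, the second-order limit of the MSE difference from the maximum likelihood (ML) estimator. They isolated its component $\operatorname{Tr}[\mathrm{XVarHPE}]$, the cost of hyper-parameter estimation. They showed that this cost is nonnegative for scaled EB and for three special cases of SURE, and they reported with surprise an example where it is negative for SURE [1, Corollaries 2.5 and 2.7, Example 1]. Nonnegativity for EB was extended to general smooth priors in [2]. The negative sign for SURE is attributed to non-commuting matrices in [3]. These works neither characterize the criteria with nonnegative cost nor compare a negative cost with the oracle.

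A finite-sample counterpart of this cost is the excess optimism of Tibshirani and Rosset [8]. They expected the minimized SURE to be biased downwards and confirmed this for several families of estimators. In a different setting, that of estimating equations, an estimated nuisance parameter is known to be sometimes preferable to its true value [9].

In this paper, we ask when estimating a hyper-parameter is better than knowing its best value. The main contributions are:

1. We show that the cost of any penalized EB criterion is positive semidefinite at every sample size, without regularity conditions on the kernel family (Theorem 1).
2. We prove a converse, which is our main result. For model orders $n\ge3$ and any given input, the criteria that never outperform the oracle in XMSE are exactly those of scaled EB type (Theorem 2). This fails for $n=2$.
3. We find the sharp bound on the advantage of scale-tuned SURE over the oracle, for every input and every $n\ge2$ (Theorem 3).
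4. We show that no such bound exists for a standard kernel with two tuned hyper-parameters, and that the excess optimism of SURE can be negative (Theorem 4).

Section II gives preliminaries and a motivating example. Section III characterizes the criteria that never outperform the oracle. Section IV quantifies the advantage of SURE, and Section V concludes. All proofs are in Appendix A.

**Notation.** The real symmetric $n\times n$ matrices are denoted $\mathbb S^n$, and the positive definite ones $\mathbb S^n_+$. The Euclidean norm is $\|\cdot\|$, and the orthogonal complement of $\theta$ is $\theta^\perp$. The transpose $(\cdot)^\top$ involves no conjugation, also for complex vectors. Smooth means infinitely differentiable.

## II. Kernel-Based Estimation of Finite Impulse Response Parameters

Consider a finite impulse response model of fixed order $n$ with $N$ observations,
$$Y=\Phi\theta_0+e .$$

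**Assumption 1.** The regression matrix $\Phi$ is deterministic with full column rank, and $\Phi^\top\Phi/N\to\Sigma\succ0$. The noise is $e\sim\mathcal N(0,\sigma^2I_N)$ with known $\sigma^2>0$.

We write $x=\hat\theta^{\rm ML}$ for the ML estimator. Thus $x\sim\mathcal N(\theta_0,V)$ with $V=\sigma^2(\Phi^\top\Phi)^{-1}$.

### A. Regularized estimators and tuning criteria

A *kernel family* is a smooth map $\eta\mapsto P(\eta)\in\mathbb S^n_+$, defined near a compact set $\mathcal D\subset\mathbb R^p$. Put $Q(\eta)=P(\eta)^{-1}$ and $S(\eta)=P(\eta)+V$. The regularized estimator is
$$\hat\theta^{\rm R}(\eta)=x-VS(\eta)^{-1}x .$$

A *criterion* is a smooth function $W(\theta,Q)$ on $(\mathbb R^n\setminus\{0\})\times\mathbb S^n_+$. It may depend on $\Sigma$ and $\sigma^2$, but the same function is used for all kernel families. The hyper-parameter estimator $\hat\eta$ is a measurable minimizer over $\mathcal D$ of $W_N(x,Q(\eta))$. Here $W_N$ is any sequence of smooth functions that converges to $W$, together with its derivatives up to order two, uniformly on compact sets.

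For $\alpha>0$, the scaled EB and scaled SURE estimators of [1] minimize, respectively,
$$x^\top S^{-1}x+\alpha\log\det S,\qquad \frac{N}{\sigma^2}\left[x^\top S^{-1}VS^{-1}x-2\alpha\operatorname{Tr}(VS^{-1})\right].$$
The standard versions have $\alpha=1$. The corresponding criteria are
$$W_{\rm b}=\theta^\top Q\theta-\alpha\log\det Q,\qquad W_{\rm y}=\theta^\top Q\Sigma^{-1}Q\theta-2\alpha\operatorname{Tr}(\Sigma^{-1}Q).$$
Scaled GCV has the same XMSE as scaled SURE [1, Corollary 2.6], so we do not treat it separately.

With $\mathrm{MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta_0\|^2$, define
$$\mathrm{XMSE}=\lim_{N\to\infty}N^2\big[\mathrm{MSE}(\hat\theta^{\rm R}(\hat\eta))-\mathrm{MSE}(\hat\theta^{\rm ML})\big],$$
$$\mathrm{XMSE}^{\rm or}=\lim_{N\to\infty}N^2\big[\min_{\eta\in\mathcal D}\mathrm{MSE}(\hat\theta^{\rm R}(\eta))-\mathrm{MSE}(\hat\theta^{\rm ML})\big].$$
The tuned estimator *outperforms the oracle* if $\mathrm{XMSE}<\mathrm{XMSE}^{\rm or}$. Its MSE is then smaller than that of every fixed hyper-parameter for all large $N$.

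### B. Motivating example

Let $n=2$ and $P(\eta)=\eta K$, where $K$ is the stable spline kernel of [1] with decay $0.8$. Take
$$K\propto\begin{bmatrix}125&88\\88&64\end{bmatrix},\qquad \Sigma=\frac19\begin{bmatrix}5&-4\\-4&5\end{bmatrix},\qquad\theta_0=\begin{bmatrix}1.99\\1.36\end{bmatrix}.$$
Table I is computed from the closed forms in Appendix A.5. SURE gains $77\%$ more over ML than the oracle does.

**Table I.** XMSE in the motivating example, in units of $|\mathrm{XMSE}^{\rm or}|$.

| | Oracle | EB | SURE |
|---|---|---|---|
| Hyper-parameter fixed at its limit | $-1$ | $-0.222$ | $-0.996$ |
| Cost of estimating it | $0$ | $0.028$ | $-0.778$ |
| XMSE | $-1$ | $-0.194$ | $-1.774$ |

### C. Analyzing the cost of hyper-parameter estimation

For fixed $\eta$, the matrix
$$U(\eta)=V+VS^{-1}xx^\top S^{-1}V-2VS^{-1}V$$
is an unbiased estimator of the MSE matrix of $\hat\theta^{\rm R}(\eta)$. We define the finite-sample cost of tuning as the part of the MSE matrix that it misses:
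$$\Omega_N=\mathbb E\big[(\hat\theta^{\rm R}(\hat\eta)-\theta_0)(\hat\theta^{\rm R}(\hat\eta)-\theta_0)^\top\big]-\mathbb E[U(\hat\eta)].$$
For standard SURE, $\operatorname{Tr}(\Phi^\top\Phi\,\Omega_N)$ is the expected prediction error minus the expected minimum of SURE. This is the excess optimism of [8].

Let $\Gamma(\theta,Q)\in\mathbb S^n$ be the gradient of $W$ in $Q$, so that $d_QW=\operatorname{Tr}(\Gamma\,dQ)$. For a fixed $H\in\mathbb S^n$, put
$$\beta(H)=\nabla_\theta\operatorname{Tr}[\Gamma(\theta,Q)H].$$
In particular,
$$\beta_{\rm b}(H)=2H\theta,\qquad\beta_{\rm y}(H)=2(H\Sigma^{-1}Q+Q\Sigma^{-1}H)\theta. \tag{1}$$

A kernel family and a system $\theta_0\ne0$ form a *regular pair* if $\eta\mapsto W(\theta_0,Q(\eta))$ has a unique minimizer $\eta_\star$, which is interior to $\mathcal D$ and has Hessian $A\succ0$. We then write $Q_\star=Q(\eta_\star)$ and $H_k=\partial Q(\eta_\star)/\partial\eta_k$, and evaluate $\beta$ at $(\theta_0,Q_\star)$.

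**Lemma 1.** *Under Assumption 1, for every regular pair,*
$$\mathrm{XMSE}=X(Q_\star)+\operatorname{Tr}[\mathrm{XVarHPE}],\qquad \mathrm{XMSE}^{\rm or}=\min_{\eta\in\mathcal D}X(Q(\eta)), \tag{2}$$
*where $X(Q)=\sigma^4\big[\|\Sigma^{-1}Q\theta_0\|^2-2\operatorname{Tr}(\Sigma^{-2}Q)\big]$ and*
$$\mathrm{XVarHPE}=\lim_{N\to\infty}N^2\Omega_N=\sigma^4\Sigma^{-1}(J+J^\top)\Sigma^{-1},\qquad J=\sum_{k,l}[A^{-1}]_{kl}\,H_k\theta_0\,\beta(H_l)^\top. \tag{3}$$

The formula for the XMSE is that of [1, Theorem 2] in the present notation. We include a proof because we also need the limits of the oracle and of $\Omega_N$.

## III. Criteria That Never Outperform the Oracle

### A. The cost of penalized EB

The nonnegativity found in [1], [2] for large samples holds at every sample size.

**Theorem 1.** *Let $x\sim\mathcal N(\theta_0,V)$. Let $\{P(\eta)\}$ be any set of positive semidefinite matrices and $\rho$ any real function. Suppose that $\hat\eta(x)$ minimizes $x^\top S(\eta)^{-1}x+\rho(\eta)$ for every $x$, with $P(\hat\eta(x))$ measurable. Then $\Omega_N\succeq0$ for every $\theta_0$.*

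This covers scaled EB, finite kernel dictionaries, boundary solutions and multiple minimizers. The proof uses the lower envelope of the criterion. Envelopes of priors appear in [2], and a related convexity argument for nonlinear least squares appears in [10].

### B. The converse

We consider criteria with the following two properties.

**Assumption 2.**

1. *Symmetry:* $W(-\theta,Q)=W(\theta,Q)$.
2. *Parsimony:* $a^\top\Gamma(\theta,Q)a<0$ for every nonzero $a\in\theta^\perp$.

To interpret parsimony, add a small positive multiple of $aa^\top$ to $Q$, where $a\perp\theta$. This leaves the bias term of $X(Q)$ unchanged and lowers its variance term, and the criterion is required to favor the change. Both $W_{\rm b}$ and $W_{\rm y}$ satisfy Assumption 2, since $a^\top\Gamma a$ equals $-\alpha a^\top Q^{-1}a$ and $-2\alpha a^\top\Sigma^{-1}a$, respectively.

**Theorem 2.** *Let $n\ge3$, fix $\Sigma$, and let Assumptions 1–2 hold. The following are equivalent.*

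1. *$\mathrm{XMSE}\ge\mathrm{XMSE}^{\rm or}$ for every regular pair.*
2. *$\operatorname{Tr}[\mathrm{XVarHPE}]\ge0$ for every regular pair.*
3. *There are smooth scalar functions $f(\theta,Q)>0$ and $\nu(\theta,Q)$, and a smooth matrix function $R(Q)\succ0$ that does not depend on $\theta$, such that*
$$\Gamma(\theta,Q)=f\,\big[\nu\,\theta\theta^\top-R(Q)\big], \tag{4}$$
$$\|\Sigma\theta\|\,\|\Sigma^{-1}\nabla_\theta\nu\|\le4\nu+\theta^\top\nabla_\theta\nu. \tag{5}$$

*If they hold, then near every point*
$$W(\theta,Q)=\Psi\big(\theta,\ \theta^\top Q\theta,\ \rho(Q)\big) \tag{6}$$
*for smooth scalar functions $\Psi$ and $\rho$. If they fail, there is a system $\theta_0$ at which $\mathrm{XMSE}-\mathrm{XMSE}^{\rm or}$ is unbounded below over regular one-parameter kernel families.*

Under (4), the equations for the hyper-parameters are
$$\nu\,\theta^\top H_k\theta=\operatorname{Tr}(RH_k),\qquad k=1,\dots,p.$$
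Scaled EB is the case $\nu=1/\alpha$, $R=P$. There are thus only two ways to modify it without ever outperforming the oracle. The term $\log\det P$ may be replaced by another data-independent complexity measure, and $\alpha$ may vary with the data as slowly as (5) allows. The fit term $\theta^\top P^{-1}\theta$ cannot be replaced.

Theorem 2 involves one loss only. If the cost is required to be nonnegative for every quadratic loss, the freedom in $\alpha$ disappears.

**Corollary 2.1.** *Under the assumptions of Theorem 2, suppose that for each $Q$ there is a $\theta$ with $\theta^\top\Gamma\theta>0$. Then $\mathrm{XVarHPE}\succeq0$ for every regular pair if and only if*
$$d_QW=f\,d_Q\big[\theta^\top Q\theta+\rho(Q)\big]$$
*for a smooth $f>0$ and a smooth function $\rho$ on $\mathbb S^n_+$.*

These criteria have the same stationarity equations as penalized EB. SURE lies on the other side of the dichotomy, at almost every system and kernel.

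**Corollary 2.2.** *Let $n\ge3$ and $\alpha>0$, and suppose that $\Sigma^{-1}Q_0\theta_0$ is not parallel to $\theta_0$. For scaled SURE at $\theta_0$, the difference $\mathrm{XMSE}-\mathrm{XMSE}^{\rm or}$ is unbounded below over regular one-parameter families with $Q_\star=Q_0$.*

**Remark 1.** The condition $n\ge3$ is sharp. For $n=2$ there are criteria that satisfy Assumption 2 and statements 1 and 2, but not (4). See Appendix A.4.

**Remark 2.** The proof of Theorem 2 turns the sign condition into the Cauchy–Riemann equations for a hypersurface in complex projective space. That hypersurface must be a quadric without real points, and $R$ is its matrix. Encoding a real structure by such a quadric is an idea from twistor geometry, used for instance by Bryant [11] in Finsler geometry.

## IV. The Advantage of SURE over the Oracle

The families used to prove Theorem 2 are short arcs constructed for the purpose. We now turn to standard families and study the ratio of gains
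$$G=\mathrm{XMSE}/\mathrm{XMSE}^{\rm or}.$$
In both cases below, $\mathrm{XMSE}^{\rm or}<0$, so the oracle is outperformed exactly when $G>1$. The set $\mathcal D$ is any compact set of admissible hyper-parameters whose interior contains the minimizers of $W_{\rm y}$ and $X$. The results do not depend on this choice.

### A. Tuning the scale

**Theorem 3.** *Let $n\ge2$, let Assumption 1 hold, and put $\kappa=\operatorname{cond}(\Sigma)$. Tune $P(\eta)=\eta K$ by scaled SURE. Then*
$$\sup_{K\succ0,\ \theta_0\ne0}G=C_\alpha(\kappa):=\max_{\kappa^{-1/2}\le t\le\kappa^{1/2}}\alpha t^2\left[2+4t-\alpha t^2-\frac{4\sqrt\kappa\,(1+t)^2}{(1+\sqrt\kappa)^2}\right]. \tag{7}$$
*The function $C_1$ is increasing, $C_1(1)=1$, and*
$$C_1(\kappa)\ge1+4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2,\qquad\lim_{\kappa\to\infty}C_1(\kappa)=\frac{47+13\sqrt{13}}2 .$$

Hence standard SURE with a tuned scale outperforms the oracle for some kernel and system if and only if $\Sigma$ is not a multiple of the identity. The bound does not depend on the model order. Some values are given in Table II. The motivating example has $\kappa=9$.

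**Table II.** The supremum of $G$ for standard SURE.

| $\kappa$ | $1$ | $4$ | $9$ | $10^2$ | $10^4$ | $\infty$ |
|---|---|---|---|---|---|---|
| $C_1(\kappa)$ | $1$ | $1.55$ | $2.62$ | $12.5$ | $39.7$ | $46.9$ |

### B. Tuning the scale and the correlation

SURE estimates the prediction error, which is asymptotically proportional to the parameter MSE only for white inputs. Theorem 3 might therefore suggest that the effect is caused by a mismatch of losses. The next result shows that it also occurs without one. It uses the diagonal/correlated (DC) kernel [12],
$$[P]_{kl}=c\,\lambda^{(k+l)/2}\varrho^{|k-l|},\qquad c>0,\quad|\varrho|<1 .$$

**Theorem 4.** *Let Assumption 1 hold with $n=3$ and $\Sigma=I_3$. Fix $\lambda\in(0,1)$ and tune $(c,\varrho)$ by standard SURE. Let $\theta_0=[1,0,-\lambda\tau]^\top$ with $0<\tau<1$, and put*
$$\mu=1/\lambda,\qquad T=1+\mu+\mu^2,\qquad h_\star=T/(1+\mu^2\tau^2).$$
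*If $h_\star(1-\tau)^2\ge2+\mu/T$, the pair is regular and*
$$G=1-\frac{4h_\star(1+\mu^4\tau^2)}{T^2}+\frac{2h_\star(1-\tau)\,[\mu^2\tau-\mu(1-\tau)-1]}{T\,[h_\star(1-\tau)^2-2]}. \tag{8}$$
*This ratio is unbounded above over such $(\lambda,\tau)$. Whenever $G>1$, the excess optimism $\operatorname{Tr}(\Phi^\top\Phi\,\Omega_N)$ is negative for all large $N$.*

**Example 1.** For $\lambda=1/4$ and $\tau=0.39$, we have $h_\star(1-\tau)^2\approx2.276>2+4/21$ and $G\approx2.39$. For large $N$, the minimum of SURE then overestimates, on average, the prediction error of the estimator that it selects.

**Remark 3.** These comparisons are made at a given system. At a fixed $N$, no estimator has smaller MSE than the oracle at every $\theta_0$, because each $\hat\theta^{\rm R}(\eta)$ is a proper Bayes estimator. Theorems 3 and 4 do not say that SURE is better than EB in general.

## V. Conclusion

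The negative cost observed in [1] is not special to SURE or to unusual inputs. For $n\ge3$, every symmetric and parsimonious criterion that is not of scaled EB type has a negative cost, and outperforms the oracle, on some kernel family. Penalized EB has a nonnegative cost at every sample size. For SURE, the advantage over the oracle has an explicit sharp bound when only the scale is tuned, and is unbounded for the DC kernel. The corresponding characterization for non-Gaussian priors is left open.

## Appendix A

### A.1. Proof of Lemma 1

Put $\epsilon=x-\theta_0$, $\hat S=S(\hat\eta(x))$ and $g(x)=\hat S^{-1}x$. The estimation error is $\epsilon-Vg$. The MSE matrix minus $V$ therefore equals
$$V\mathbb E[gg^\top]V-V\mathbb E[g\epsilon^\top]-\mathbb E[\epsilon g^\top]V, \tag{A.1}$$
and
$$\Omega_N=2V\mathbb E[\hat S^{-1}]V-V\mathbb E[g\epsilon^\top]-\mathbb E[\epsilon g^\top]V. \tag{A.2}$$

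By regularity and the convergence of $W_N$, there are balls $\mathcal B$ around $\theta_0$ and $\mathcal B'\subset\mathcal D$ around $\eta_\star$ with the following property. For large $N$ and $x\in\mathcal B$, the function $\eta\mapsto W_N(x,Q(\eta))$ has Hessian $\succeq A/2$ on $\mathcal B'$, and all its minimizers are interior to $\mathcal B'$. Thus $\hat\eta$ is unique on $\mathcal B$. By the implicit function theorem, it is differentiable there, with derivative bounded uniformly in $N$.

Along any sequence $x_N\to\theta_0$, we have
$$\hat\eta\to\eta_\star,\qquad\nabla\hat\eta_k\to-\sum_l[A^{-1}]_{kl}\,\beta(H_l),\qquad\partial g/\partial x^\top\to Q_\star-J .$$
Since $\hat S^{-1}$ is uniformly bounded, $\|g(x)-g(\theta_0)\|\le C\|\epsilon\|$ holds both inside and outside $\mathcal B$, with $C$ independent of $N$.

Write $\epsilon=V^{1/2}z$ with $z\sim\mathcal N(0,I_n)$. Dominated convergence and $\mathbb E[g(\theta_0)\epsilon^\top]=0$ give
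$$\mathbb E[\hat S^{-1}]\to Q_\star,\qquad\mathbb E[gg^\top]\to Q_\star\theta_0\theta_0^\top Q_\star,\qquad N\,\mathbb E[g\epsilon^\top]\to\sigma^2(Q_\star-J)\Sigma^{-1}.$$
Substitution into (A.1)–(A.2) proves (3) and the first part of (2).

For fixed $\eta$, the MSE difference is $\mathbb E\|VS^{-1}x\|^2-2\operatorname{Tr}(VS^{-1}V)$. After multiplication by $N^2$, it converges to $X(Q(\eta))$ uniformly on $\mathcal D$. This proves the second part of (2). ∎

### A.2. Proof of Theorem 1

Let $F(x)$ be the minimum value of the criterion. It is upper semicontinuous and satisfies $F(0)\le F(x)\le F(0)+x^\top V^{-1}x$. Hence $\bar F(\theta_0)=\mathbb E[F(x)]$ is smooth in $\theta_0$.

Using $\hat\eta(x)$ as a competitor at $x+d$ gives
$$F(x+d)\le F(x)+2d^\top g(x)+d^\top\hat S^{-1}d .$$
Taking expectations,
$$\bar F(\theta_0+d)\le\bar F(\theta_0)+2d^\top\mathbb E[g]+d^\top\mathbb E[\hat S^{-1}]d,$$
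with equality at $d=0$. Therefore $\nabla\bar F=2\mathbb E[g]$ and $\nabla^2\bar F\preceq2\mathbb E[\hat S^{-1}]$ at every $\theta_0$.

Differentiating the Gaussian density in the first identity gives $\nabla^2\bar F=2\mathbb E[g\epsilon^\top]V^{-1}$. The algebraic identity (A.2) now yields
$$\Omega_N=V\big(2\mathbb E[\hat S^{-1}]-\nabla^2\bar F\big)V\succeq0 .\qquad∎$$

### A.3. Proof of Theorem 2

At a point $(\theta,Q)$, define
$$\mathcal H=\{H\in\mathbb S^n:\operatorname{Tr}(\Gamma H)=0\},\qquad q(H)=(H\theta)^\top\Sigma^{-2}\beta(H).$$
By parsimony, any $H\in\mathbb S^n$ can be moved into $\mathcal H$ by adding a multiple of $aa^\top$ with $a\perp\theta$. This does not change $H\theta$, so
$$\{H\theta:H\in\mathcal H\}=\mathbb R^n. \tag{A.3}$$
We show that each of the three statements is equivalent to
$$q(H)\ge0\quad\text{for all }(\theta,Q)\text{ and all }H\in\mathcal H. \tag{A.4}$$

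*Step 1: statements 1 and 2.* For a regular pair, stationarity gives $H_k\in\mathcal H$. After a linear change of $\eta$, we may take $A=I_p$. Then $\operatorname{Tr}[\mathrm{XVarHPE}]=2\sigma^4\sum_kq(H_k)$. So (A.4) implies statement 2, which implies statement 1 by (2).

Conversely, fix $(\theta_0,Q_0)$ and $H\in\mathcal H$, and consider the family
$$Q(\eta)=Q_0+\eta H+s\,\eta^2\,\Gamma(\theta_0,Q_0),\qquad|\eta|\le\delta. \tag{A.5}$$
The criterion is stationary at $\eta=0$. Its second derivative $A$ is affine in $s$ with slope $2\operatorname{Tr}(\Gamma^2)>0$, so $A$ can be given any positive value. Having chosen $s$, take $\delta$ so small that the pair is regular with $\eta_\star=0$ and $X(Q(\eta))\ge X(Q_0)-1$ on $[-\delta,\delta]$. Then
$$\mathrm{XMSE}-\mathrm{XMSE}^{\rm or}\le1+2\sigma^4q(H)/A .$$
If $q(H)<0$, the right side tends to $-\infty$ as $A\downarrow0$. Thus statement 1 implies (A.4), and the last assertion of the theorem follows.

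*Step 2: given (4), conditions (A.4) and (5) are equivalent.* Let $H\in\mathcal H$ and $w=H\theta$. The term of $\beta(H)$ containing $\nabla_\theta f$ vanishes, so
$$\beta(H)=f\,\big[2\nu w+(\theta^\top w)\nabla_\theta\nu\big]. \tag{A.6}$$
With $y=\Sigma^{-1}w$, which is arbitrary by (A.3),
$$q(H)/f=2\nu\|y\|^2+(y^\top\Sigma\theta)(y^\top\Sigma^{-1}\nabla_\theta\nu).$$
The minimum of $(y^\top a)(y^\top b)$ over unit vectors $y$ is $(a^\top b-\|a\|\|b\|)/2$. This gives the equivalence.

It remains to derive (4) and (6) from (A.4). In Steps 3–5 we fix $Q$ and omit it.

*Step 3: a differential identity.* Let $Z\in\mathcal H$ with $Z\theta=0$. For every $H\in\mathcal H$ and every real $t$,
$$0\le q(H+tZ)=q(H)+t\,(H\theta)^\top\Sigma^{-2}\beta(Z).$$
The coefficient of $t$ must vanish, so $\beta(Z)=0$ by (A.3).

On the space $\{Z\in\mathbb S^n:Z\theta=0\}$, the linear map $\beta$ thus vanishes on the kernel of the nonzero functional $\operatorname{Tr}(\Gamma Z)$. Hence $\beta(Z)=\omega(\theta)\operatorname{Tr}(\Gamma Z)$ on this space. The vector $\omega$ is smooth, as one sees by taking $Z$ to be the orthogonal projector onto $\theta^\perp$. Applying this to the real and imaginary parts of $uu^\top$ gives
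$$\nabla_\theta\big[u^\top\Gamma(\theta)u\big]=\omega(\theta)\,u^\top\Gamma(\theta)u\qquad\text{whenever }u\in\mathbb C^n,\ u^\top\theta=0. \tag{A.7}$$
The vector $u$ is held fixed in the differentiation.

*Step 4: a complex hypersurface.* Let $u=a+ib$ with $a,b\in\mathbb R^n$ linearly independent, and put
$$\mathcal T(u)=\{\theta\in\mathbb R^n\setminus\{0\}:u^\top\theta=0\}.$$
By (A.7), $u^\top\Gamma(\theta)u$ satisfies a homogeneous linear differential equation along any smooth path in $\mathcal T(u)$. The set $\mathcal T(u)$ is connected for $n\ge4$. For $n=3$ it consists of two opposite rays, and $\Gamma$ is even. In both cases, $u^\top\Gamma(\theta)u$ vanishes either everywhere or nowhere on $\mathcal T(u)$. Let $\mathcal C$ be the set of $u$ for which it vanishes. This set is invariant under conjugation and under multiplication by nonzero complex numbers.

The set $\mathcal C$ is closed in $\mathbb C^n\setminus\{0\}$. Indeed, let $u_j\in\mathcal C$ converge to $u\ne0$, and choose unit vectors $\theta_j\in\mathcal T(u_j)$. A limit point $\theta$ satisfies $u^\top\theta=0$ and $u^\top\Gamma(\theta)u=0$. By parsimony, $u$ is not a multiple of a real vector, so $u\in\mathcal C$.

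Now fix $u=a+ib\in\mathcal C$ and any $\theta\in\mathcal T(u)$. For $u'$ near $u$, let $\theta(u')$ be the orthogonal projection of $\theta$ onto $\{\operatorname{Re}u',\operatorname{Im}u'\}^\perp$. Near $u$, the set $\mathcal C$ is the zero set of the smooth function $u'^\top\Gamma(\theta(u'))u'$. By (A.7), the variation of $\theta(u')$ does not contribute to its differential at $u$. The differential is therefore $w\mapsto2u^\top\Gamma(\theta)w$. It is complex linear, and it is nonzero because
$$u^\top\Gamma(\theta)\bar u=a^\top\Gamma a+b^\top\Gamma b<0. \tag{A.8}$$
So $\mathcal C$ is a smooth submanifold whose tangent space at $u$ is the complex hyperplane
$$\{w\in\mathbb C^n:u^\top\Gamma(\theta)w=0\}. \tag{A.9}$$
Locally, $\mathcal C$ is then the graph of a function satisfying the Cauchy–Riemann equations. Its image in $\mathbb{CP}^{n-1}$ is a compact smooth complex hypersurface.

*Step 5: the hypersurface is a quadric.* Chow's theorem states that every closed complex analytic subset of projective space is algebraic [13, Ch. 1, §3]. Thus $\mathcal C$ is the set of nonzero zeros of a square-free homogeneous polynomial $\pi$. This polynomial is unique up to a constant factor, and its gradient does not vanish on $\mathcal C$, since $\mathcal C$ is a complex manifold.

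Take a real two-dimensional subspace and a nonzero $\theta$ orthogonal to it. The complexification of the subspace is a projective line. On this line, $\mathcal C$ consists of the two conjugate zeros of the definite real binary form $u^\top\Gamma(\theta)u$. Both intersections are transversal by (A.8)–(A.9). Hence $\pi$ has exactly two zeros on the line, both simple, and $\deg\pi=2$.

By conjugation invariance, $\pi$ can be taken real. It has no nonzero real zeros, so we may write $\pi(u)=u^\top Ru$ with $R\succ0$.

Given $\theta\ne0$, choose a basis $a_1,\dots,a_{n-1}$ of $\theta^\perp$ with $a_j^\top Ra_k=\delta_{jk}$. For $j\ne k$, the vector $u=a_j+ia_k$ lies in $\mathcal C$, and $\theta\in\mathcal T(u)$. Comparing (A.9) with the tangent space of the quadric gives $\Gamma u=-fRu$ for a scalar $f$. By (A.8), $f$ is real and positive. Hence $\Gamma a_j=-fRa_j$ and $\Gamma a_k=-fRa_k$, and $f$ is the same for all pairs. The symmetric matrix $\Gamma+fR$ annihilates $\theta^\perp$, so it is a multiple of $\theta\theta^\top$. This is (4).

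*Step 6: smoothness and the form (6).* Normalize $R_{11}=1$. For distinct $i,j,k$, the principal submatrix of $R$ with indices $i,j$ is proportional to that of $\Gamma(e_k,Q)$, where $e_k$ is the $k$th coordinate vector. Hence $R$ is smooth in $Q$, and then $f$ and $\nu$ are smooth by (4).

Consider the one-forms $\gamma=\operatorname{Tr}(R\,dQ)$ and $\xi_\theta=\theta^\top dQ\,\theta$ on $\mathbb S^n_+$. Equation (4) says that
$$d_QW=f(\nu\,\xi_\theta-\gamma). \tag{A.10}$$
Take the exterior derivative in $Q$ and wedge with $\gamma\wedge\xi_\theta$. This gives $d\gamma\wedge\gamma\wedge\xi_\theta=0$ for all $\theta$. The forms $\xi_\theta$ span the dual of $\mathbb S^n$, whose dimension exceeds three, so $d\gamma\wedge\gamma=0$.

By the Frobenius theorem, $\gamma$ is locally a nonzero multiple of an exact form $d\rho$. The forms $d\rho$ and $\xi_\theta$ are independent, since $R$ has full rank. By (A.10), $W(\theta,\cdot)$ is locally constant on the joint level sets of $\theta^\top Q\theta$ and $\rho$. This proves (6). ∎

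### A.4. Proofs of Corollaries 2.1–2.2 and Remark 1

*Corollary 2.1.* If $d_QW$ has the stated form, then $\beta(H)=2fH\theta$ on $\mathcal H$, and (3) gives $J\succeq0$.

Conversely, Theorem 2 gives (4). Applying (3) to the family (A.5) shows that $w\beta(H)^\top+\beta(H)w^\top\succeq0$ for $H\in\mathcal H$ and $w=H\theta$. This forces $\beta(H)$ and $w$ to be linearly dependent. By (A.3) and (A.6), $\nabla_\theta\nu$ is then parallel to every $w$ with $\theta^\top w\ne0$, so it vanishes. Thus $\nu$ depends only on $Q$. It is positive by the additional hypothesis, and we rescale $R$ and $f$ so that $\nu=1$.

Now (A.10) gives $d\gamma\wedge(\xi_\theta-\gamma)=0$. Comparing $\theta$ with $2\theta$ yields $d\gamma\wedge\xi_\theta=0$ for all $\theta$, hence $d\gamma=0$. Since $\mathbb S^n_+$ is convex, $\gamma=-d\rho$ globally. ∎

*Corollary 2.2.* Let $y\ne0$ be the projection of $\Sigma^{-1}Q_0\theta_0$ onto $\theta_0^\perp$. Choose $a\ne0$ orthogonal to $\theta_0$ and $y$. Put $Z=yy^\top-s\,aa^\top$, with $s$ chosen so that $Z\in\mathcal H$. Then $Z\theta_0=0$, while (1) gives $\beta_{\rm y}(Z)=2\|y\|^2y\ne0$. By the first argument of Step 3, $q$ takes a negative value on $\mathcal H$ at $(\theta_0,Q_0)$. Step 1 completes the proof. ∎

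*Remark 1.* Let $n=2$. A nonzero $H$ with $H\theta=0$ is a multiple of $aa^\top$ with $a\perp\theta$, so it is not in $\mathcal H$. For $W_{\rm b}$, the form $q(H)=2\|\Sigma^{-1}H\theta\|^2$ is therefore positive definite on $\mathcal H$.

Let $\phi(\theta,Q)$ be smooth, compactly supported and even in $\theta$. By compactness, $W_{\rm b}+\varepsilon\phi$ satisfies Assumption 2 and (A.4) for small $\varepsilon>0$. It thus satisfies statements 1 and 2, since Step 1 holds for every $n$.

If (4) held, the vectors $\theta$ of large norm would force $R$ to be proportional to $Q^{-1}$. The gradient of $\phi$ in $Q$ would then lie in the span of $\theta\theta^\top$ and $Q^{-1}$ at every point. Since $\dim\mathbb S^2=3$, we can choose $\phi$ to violate this. ∎

### A.5. Proof of Theorem 3

Put
$$h=1/\eta,\qquad L=\Sigma^{-1},\qquad M=L^{1/2}K^{-1}L^{1/2},\qquad v=L^{1/2}K^{-1}\theta_0 .$$
As $(K,\theta_0)$ varies, $(M,v)$ ranges over all $M\succ0$ and $v\ne0$. We have
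$$W_{\rm y}=h^2\|v\|^2-2\alpha h\operatorname{Tr}M,\qquad X=\sigma^4\big[h^2v^\top Lv-2h\operatorname{Tr}(LM)\big].$$
Lemma 1 and (1) give
$$h_\star=\frac{\alpha\operatorname{Tr}M}{\|v\|^2},\qquad\operatorname{Tr}[\mathrm{XVarHPE}]=\frac{4\sigma^4h_\star\,v^\top LMv}{\|v\|^2},\qquad\mathrm{XMSE}^{\rm or}=-\frac{\sigma^4[\operatorname{Tr}(LM)]^2}{v^\top Lv}.$$
The ratio $G$ is unchanged when $v$ or $M$ is rescaled, so let $\|v\|=\operatorname{Tr}M=1$. Put $a=(v^\top Lv)^{1/2}$, $b=[\operatorname{Tr}(LM)]^{1/2}$ and $t=a/b$. Then $t\in[\kappa^{-1/2},\kappa^{1/2}]$ and
$$G=\alpha t^2\big[2-\alpha t^2-4\,v^\top LMv/b^2\big]. \tag{A.11}$$

*Upper bound.* Let $k=\sqrt\kappa+1/\sqrt\kappa$. We claim that
$$-v^\top LMv\le\frac{kab-a^2-b^2}{k+2}=b^2\left[t-\frac{(1+t)^2}{k+2}\right]. \tag{A.12}$$
The left side and $b^2$ are linear in $M$, and the middle expression is concave in $b^2$. By Jensen's inequality, it suffices to treat $M=ww^\top$ with $\|w\|=1$. We reduce to two dimensions, as in the usual proof of Wielandt's inequality [14].

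Put $c=v^\top w$, $d=v^\top Lw/(ab)$ and $m=-cd$. The left side of (A.12) is $mab$. The right side is nonnegative, so we may assume $m>0$. Then $v$ and $w$ are independent. Their Gram matrices for the inner products given by $I_n$ and $L$ are
$$B_0=\begin{bmatrix}1&c\\c&1\end{bmatrix},\qquad B_1=b^2\begin{bmatrix}t^2&td\\td&1\end{bmatrix}.$$
The eigenvalues of $B_0^{-1}B_1$ lie between the extreme eigenvalues of $L$. Its trace divided by the square root of its determinant is therefore at most $k$. Equivalently,
$$t+t^{-1}+2m\le k\sqrt{(1-c^2)(1-d^2)} .$$
The square root is at most $1-m$. Hence $m\le(k-t-t^{-1})/(k+2)$, which is (A.12). Substitution into (A.11) gives $G\le C_\alpha(\kappa)$.

*Sharpness.* Given $t\in[\kappa^{-1/2},\kappa^{1/2}]$, set $m=(k-t-t^{-1})/(k+2)\in[0,1)$ and $c=-d=\sqrt m$. The eigenvalues of $B_0^{-1}B_1$ then have ratio $\kappa$. Choose $b$ so that they equal the extreme eigenvalues of $L$. Simultaneous diagonalization of $B_0$ and $B_1$ produces vectors $v,w$ with these Gram matrices, in the span of two corresponding orthonormal eigenvectors of $L$. They give equality in (A.12). Taking $M=ww^\top+\varepsilon I_n$ with $\varepsilon\downarrow0$ proves (7).

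*The case $\alpha=1$.* Both the objective and the interval in (7) increase with $\kappa$. The choice $t=1$ gives the lower bound and $C_1(1)=1$. The limit is $\max_{t>0}(2t^2+4t^3-t^4)$. It is attained at $t=(3+\sqrt{13})/2$ and equals $13t+4=(47+13\sqrt{13})/2$. ∎

*Values in Table I.* Rescale $K$ and $\theta_0$ so that $K^{-1}=\begin{bmatrix}64&-88\\-88&125\end{bmatrix}$ and $K^{-1}\theta_0=[3,-2]^\top$. Then
$$\|v\|^2=17,\quad v^\top Lv=53,\quad\operatorname{Tr}M=241,\quad\operatorname{Tr}(LM)=709,\quad v^\top LMv=-2212 .$$
For EB, $h_\star=2/(\theta_0^\top K^{-1}\theta_0)=512/325$, and the cost is $2\sigma^4h_\star^2\,v^\top Lv$.

### A.6. Proof of Theorem 4

The inverse of the DC kernel is $Q=h\tilde Q(\varrho)$, where $h=\mu/[c(1-\varrho^2)]$ and
$$\tilde Q(\varrho)=\begin{bmatrix}1&-\mu^{1/2}\varrho&0\\-\mu^{1/2}\varrho&\mu(1+\varrho^2)&-\mu^{3/2}\varrho\\0&-\mu^{3/2}\varrho&\mu^2\end{bmatrix}.$$
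We use $(h,\varrho)$ as hyper-parameters. With $a=1+\mu^2\tau^2$ and $b=\mu(1-\tau)^2$,
$$W_{\rm y}=X/\sigma^4=h^2(a+b\varrho^2)-2h(T+\mu\varrho^2).$$
The minimum over $h$ is $-(T+\mu\varrho^2)^2/(a+b\varrho^2)$. For $0<|\varrho|<1$, the hypothesis gives
$$\Big(1+\frac{\mu\varrho^2}T\Big)^2<1+\frac{\mu\varrho^2}T\Big(2+\frac\mu T\Big)\le1+\frac{b\varrho^2}a .$$
So $(h_\star,0)$ is the unique minimizer of both $W_{\rm y}$ and $X$, and $\mathrm{XMSE}^{\rm or}=-\sigma^4h_\star T$. The Hessian there is
$$A=\operatorname{diag}\big\{2a,\ 2h_\star\mu[h_\star(1-\tau)^2-2]\big\}\succ0 .$$

The tangent matrices are $H_1=\tilde Q(0)$ and $H_2=h_\star\tilde Q'(0)$. By (1),
$$(H_1\theta_0)^\top\beta_{\rm y}(H_1)=4h_\star(1+\mu^4\tau^2),$$
$$(H_2\theta_0)^\top\beta_{\rm y}(H_2)=-2h_\star^3\,\mu(1-\tau)\big[\mu^2\tau-\mu(1-\tau)-1\big].$$
Inserting these into (3) and using $G=1-\operatorname{Tr}[\mathrm{XVarHPE}]/(\sigma^4h_\star T)$ gives (8).

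Fix $0<\tau<\sqrt2-1$ and let $\lambda\to0$. Then $h_\star\to\tau^{-2}$, the hypothesis eventually holds, and
$$G\to-3+\frac{2\tau(1-\tau)}{1-2\tau-\tau^2}.$$
This tends to $+\infty$ as $\tau\uparrow\sqrt2-1$.

Finally, $G>1$ means $\operatorname{Tr}[\mathrm{XVarHPE}]<0$. By Lemma 1 and $\Sigma=I_3$, this number is the limit of $N\operatorname{Tr}(\Phi^\top\Phi\,\Omega_N)$. ∎
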